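# The Block Size Selected by the Minimum Volatility Method for Multivariate and High-Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimum volatility (MV) method tunes the blockwise bootstrap by choosing the block size $\hat S$ around which the long-run variance estimates change least. We determine what it chooses. We consider nonoverlapping blocks, windows of three consecutive block sizes, and candidates up to $n^a$ with $1/5<a<1/2$. The $p$-dimensional series is stationary and exponentially α-mixing, with all moments finite, nondegenerate long-run covariance and nonzero leading bias. Suppose that its population variance curve has no flat window. For $p=1$, $\log\hat S/\log n$ is asymptotically uniform on $(1/5,a)$. For fixed $p\ge2$, $n/\hat S^5$ is asymptotically gamma with shape $(p-1)/5$. For $p\gg\log n$ i.i.d. coordinates, $\hat S/n^{1/5}$ converges to an explicit constant. If these coordinates are also Gaussian and $\log p=o(n^{1/3})$, the MV-tuned $\ell_\infty$-type two-sample test with equal sample sizes has the correct limiting size if and only if $\log p=o(n^{1/5})$. In this model, a dyadic grid yields a block size of order $n^{1/3}$ and restores the correct size throughout the range.

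**Keywords:** minimum volatility; blockwise bootstrap; block size selection; high-dimensional time series; α-mixing; two-sample testing

## 1. Introduction

Every blockwise bootstrap needs a block size. Yang [1] proposed an $\ell_\infty$-type test of

$$H_0:\boldsymbol\mu_X=\boldsymbol\mu_Y\quad\text{versus}\quad H_1:\boldsymbol\mu_X\ne\boldsymbol\mu_Y$$

for two high-dimensional time series, calibrated by a multiplier bootstrap with nonoverlapping blocks. See refs. [2,3] for related approximations. The theory in [1] concerns a deterministic block size. The implementation uses the minimum volatility (MV) method of [4], also used in [5]. For each candidate, one computes the standard deviation of the variance estimates at neighboring block sizes and sums it over the coordinates. The candidate with the smallest sum is selected. Which block size does this rule select, and how does the answer depend on the dimension?

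The mean squared error of the variance estimator is minimized by a block size of order $n^{1/3}$ [6,7]. The selectors in [8,9] are designed to estimate this optimum, and ref. [10] gives convergence rates for selectors of that kind. The MV method has no such target. The closest theory we know concerns the $m$ out of $n$ bootstrap for independent data, where refs. [11,12] study stability rules that compare resample sizes in a fixed ratio. We are not aware of a rate or a limit law for the block size selected by the MV method.

Suppose that the series is stationary, exponentially α-mixing and nondegenerate, with all moments finite and nonzero leading bias. Suppose also that its population variance curve has no flat window. For three-point windows and candidates up to $n^a$, $1/5<a<1/2$, we prove

$$\begin{aligned}
\log\hat S/\log n&\xrightarrow{d}\mathrm{Uniform}(1/5,a)&&\text{if }p=1,\\
\kappa n/\hat S^5&\xrightarrow{d}\mathrm{Gamma}\{(p-1)/5\}&&\text{if }p\ge2\text{ is fixed},\\
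\hat S/n^{1/5}&\xrightarrow{\mathrm p}z_*&&\text{if }p\gg\log n\text{ and the coordinates are i.i.d.},
\end{aligned}$$

with explicit constants $\kappa$ and $z_*$. Thus, in dimension one, even the exponent of $\hat S$ remains random. In the other two regimes, $\hat S$ is polynomially smaller than $n^{1/3}$. If a flat window exists and $p\ge2$ is fixed, $\hat S$ stays bounded, and the test can have the wrong limiting size.

The mechanism is arithmetic. The covariance of the estimates at two block sizes contains the square of their greatest common divisor. Consequently, the correlation between the estimates at consecutive sizes tends to $2/3$, not to $1$. In fixed dimension, the rule selects a place where neighboring estimates agree by accident. We count these accidents by a local limit theorem and a Poisson approximation.

Section 2 defines the procedures. Section 3 gives the limit theorems and analyzes a dyadic version of the rule. Section 4 derives the limiting size of the two-sample test for i.i.d. Gaussian coordinates. Section 5 discusses the scope of the results. All proofs are in Appendices A–E.

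**Notation:** Write $[n]=\{1,\ldots,n\}$, $x\vee y=\max(x,y)$ and $x\wedge y=\min(x,y)$. The Euclidean and maximum norms are $|\cdot|_2$ and $|\cdot|_\infty$, and $\|\cdot\|_q$ is the $L^q$ norm. The sample standard deviation is $\mathrm{sd}(\cdot)$. The law $\mathrm{Gamma}(s)$ has density proportional to $x^{s-1}e^{-x}$. The density of $\mathcal N(\mathbf 0,\mathbf V)$ is $\phi_{\mathbf V}$, and $\bar\Phi$ is the standard normal tail function. The positive constants $c,C$ may change from line to line and do not depend on $n$ or on the block sizes.

## 2. Methodology

### 2.1. Test Statistic and Blockwise Bootstrap

We take two samples of the same size $n$ and put $\mathbf Z_t=(\mathbf X_t-\mathbf Y_t)/\sqrt2\in\mathbb R^p$. The statistic of [1] is $T_n=|n^{-1/2}\sum_{t=1}^n\mathbf Z_t|_\infty$. For a block size $S$, let

$$\mathcal I_b(S)=\{(b-1)S+1,\ldots,bS\}\cap[n],\qquad 1\le b\le\lceil n/S\rceil.$$

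With i.i.d. standard normal multipliers $\varrho_b$ independent of the data, define

$$\hat T_n(S)=\Big|\frac1{\sqrt n}\sum_b\varrho_b\sum_{t\in\mathcal I_b(S)}(\mathbf Z_t-\bar{\mathbf Z})\Big|_\infty .$$

The test rejects when $T_n>\hat{\mathrm{cv}}_\alpha(S)$, the conditional $(1-\alpha)$-quantile of $\hat T_n(S)$ given the data.

### 2.2. Minimum Volatility Selection

The bootstrap variance of coordinate $j$ is

$$\hat V_j(S)=\frac1n\sum_b\Big\{\sum_{t\in\mathcal I_b(S)}(Z_{t,j}-\bar Z_j)\Big\}^2 .$$

Fix an integer $k\ge1$ and a constant $a\in(0,1/2)$, and let $m=\lfloor n^a\rfloor$. We call $\{S-k,\ldots,S+k\}$ the *window* of $S$. The MV method selects

$$\hat S=\arg\min_{k<S\le m}M(S),\qquad M(S)=\sum_{j=1}^p\mathrm{sd}\{\hat V_j(S+u):|u|\le k\}.\tag{1}$$

The case $k=1$ is the rule in Section 5.1 of [1] with unit spacing.

Following the fixed-ratio idea of [11,12], we also consider the grid $\mathcal D=\{2^i:\log n\le2^i\le m\}$ and the rule

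$$\tilde S=\arg\min_{S\in\mathcal D}\tilde M(S),\qquad\tilde M(S)=\sum_{j=1}^p\mathrm{sd}\{\hat V_j(S/2),\hat V_j(S),\hat V_j(2S)\}.\tag{2}$$

Ties are resolved in favor of the smallest candidate. Both rules are unchanged by a shift of the data, so Section 3 applies under both $H_0$ and $H_1$.

## 3. Theoretical Results

### 3.1. Assumptions and Covariance Structure

Let $\gamma_{ij}(h)=\mathrm{cov}(Z_{0,i},Z_{h,j})$, and define

$$\sigma_{ij}=\sum_{h\in\mathbb Z}\gamma_{ij}(h),\quad\sigma_j^2=\sigma_{jj},\quad g_j=\sum_{h\in\mathbb Z}|h|\gamma_{jj}(h),\quad v_j(S)=\frac1S\mathrm{var}\Big(\sum_{t=1}^SZ_{t,j}\Big).$$

Write $\mathbf g=(g_1,\ldots,g_p)^{\mathsf T}$ and $\boldsymbol\Omega=(\sigma_{ij}^2)_{p\times p}$. The α-mixing coefficient $\alpha(h)$ of a sequence is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over past events $A$ and future events $B$ separated by lag $h$.

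**Assumption 1.** *The sequence $\{\mathbf Z_t\}$ is strictly stationary. With constants independent of $(n,p,j)$:*

*(i) $\|Z_{0,j}-\mathbb EZ_{0,j}\|_q\le C_q$ for every $q\ge1$;*

*(ii) each coordinate sequence $\{Z_{t,j}\}_t$ satisfies $\alpha(h)\le Ce^{-ch}$;*

*(iii) $\sigma_j^2\ge c$.*

**Assumption 2.** *The dimension and the law of $\{\mathbf Z_t\}$ do not depend on $n$. The vector sequence satisfies $\alpha(h)\le Ce^{-ch}$, and $\boldsymbol\Omega$ is positive definite.*

By the Schur product theorem, $\boldsymbol\Omega$ is positive definite whenever $(\sigma_{ij})$ is. Under Assumption 1, the autocovariances decay exponentially, and direct summation gives

$$v_j(S)=\sigma_j^2-\frac{g_j}S+O(e^{-cS}),\qquad v_j(S+1)-v_j(S)=\frac2{S(S+1)}\sum_{h=1}^Sh\gamma_{jj}(h).\tag{3}$$

Call $S>k$ a *plateau* if every function $v_j$ is constant on the window of $S$. Let $\mathcal P$ be the set of plateaus. By (3), $\mathcal P$ is finite if $\mathbf g\ne\mathbf0$. If some coordinate has nonnegative autocovariances and a positive first autocovariance, then $\mathbf g\ne\mathbf0$ and $\mathcal P=\emptyset$. This covers AR(1) coordinates with a positive coefficient.

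**Proposition 1.** *Let Assumption 1 hold, and also Assumption 2 if $i\ne j$. For $1\le S\le T\le n$,*

$$\mathrm{cov}\{Q_i(S),Q_j(T)\}=2n\sigma_{ij}^2\Big\{S-\frac{S^2}{3T}+\frac{\gcd(S,T)^2}{3T}\Big\}+O(n+S^2T),$$

*where $Q_j(S)=\sum_b\{\sum_{t\in\mathcal I_b(S)}(Z_{t,j}-\mathbb EZ_{t,j})\}^2$.*

Correlations across block sizes for *overlapping* blocks were studied in [13]. Here the arithmetic term is decisive, because the criterion (1) differences away the other two terms in braces.

### 3.2. Fixed Dimension

Set $\beta_k=k(k+1)(2k+1)/2$ and $\kappa=\beta_k\,\mathbf g^{\mathsf T}\boldsymbol\Omega^{-1}\mathbf g/2$.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\mathbf g\ne\mathbf0$. In (i)–(iii), let $1/5<a<1/2$.*

*(i) If $kp=1$ and $\mathcal P=\emptyset$, then $\log\hat S/\log n\xrightarrow{d}\mathrm{Uniform}(1/5,a)$.*

*(ii) If $kp\ge2$ and $\mathcal P=\emptyset$, then*

$$\frac{\kappa n}{\hat S^5}\xrightarrow{d}\Gamma\sim\mathrm{Gamma}\Big(\frac{kp-1}5\Big),\qquad n^{1/5}\{\hat V_j(\hat S)-\sigma_j^2\}\xrightarrow{d}-g_j\Big(\frac\Gamma\kappa\Big)^{1/5}.$$

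*(iii) If $kp\ge2$ and $\mathcal P\ne\emptyset$, then $\mathbb P(\hat S\in\mathcal P)\to1$.*

*(iv) If $0<a<1/5$ and $\mathcal P=\emptyset$, then $\hat S/m\xrightarrow{\mathrm p}1$.*

**Remark 1.** *Part (iv) says that on a short grid the method essentially returns the upper limit supplied by the user. By part (ii), enlarging the grid beyond order $n^{1/5}$ does not help when $kp\ge2$. A coordinate with $g_j\neq0$ is then estimated at the rate $n^{-1/5}$, although $n^{-1/3}$ is attainable.*

### 3.3. Diverging Dimension

Let $p=p_n$. We consider two forms of dependence across coordinates.

- **Case 1:** The coordinate sequences are independent, and $p/\log n\to\infty$.
- **Case 2:** The array $(Z_{t,j})_{t\in[n],j\in[p]}$ is jointly Gaussian, and the largest eigenvalue $\lambda_n$ of its $np\times np$ covariance matrix satisfies $\lambda_n\log n=o(p)$.

For $\mathbf G\sim\mathcal N(\mathbf0,\mathbf I_{2k})$ and a unit vector $\mathbf e$, let $F_k(\theta)=\mathbb E|\mathbf G+\theta\mathbf e|_2$. We show in Appendix C that $\theta^{-1/5}F_k(\theta)$ has a unique minimizer $\theta_k$ on $(0,\infty)$.

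**Theorem 2.** *Let Assumption 1 hold and $1/5<a<1/2$. Suppose that the centered coordinate sequences have a common law that does not depend on $n$, with $g_1\ne0$ and $\mathcal P=\emptyset$. In either Case 1 or Case 2,*

$$\frac{\hat S}{n^{1/5}}\xrightarrow{\mathrm p}z_*:=\Big(\frac{\beta_k\,g_1^2}{\theta_k^2\,\sigma_1^4}\Big)^{1/5}.$$

**Remark 2.** *Numerically, $\theta_1^2\approx0.472$, so $z_*\approx1.45\,(|g_1|/\sigma_1^2)^{2/5}$ for $k=1$. When $p/\log n\to\infty$, Case 2 includes Gaussian series with $\gamma_{ij}(h)=\rho^{|h|}r^{|i-j|}$ for fixed $\rho,r\in(0,1)$.*

### 3.4. The Dyadic Grid

The next result places no restriction on the dimension, on the dependence across coordinates, or on plateaus.

**Theorem 3.** *Let Assumption 1 hold, with $p^{-1}\sum_j|g_j|\ge c$ and $1/3<a<1/2$. Then $\tilde S/n^{1/3}$ and $n^{1/3}/\tilde S$ are both $O_{\mathrm p}(1)$. Moreover, $\hat V_j(\tilde S)-\sigma_j^2=O_{\mathrm p}(n^{-1/3})$ for each $j$.*

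## 4. Application: Size of the Two-Sample Test

A relative variance error of order $1/\log p$ changes the limit law of a maximum of $p$ independent normal variables. Theorem 2 therefore leads to a critical dimension for the test.

**Theorem 4.** *Let $H_0$ hold. Suppose that the coordinates of $\{\mathbf Z_t\}$ are independent copies of one stationary Gaussian sequence satisfying Assumption 1, with $g_1\ne0$. Let $p/\log n\to\infty$ and $\log p=o(n^{1/3})$.*

*(i) If $\mathcal P=\emptyset$, $1/5<a<1/2$ and $n^{-1/5}\log p\to\lambda\in[0,\infty]$, then*

$$\mathbb P\{T_n>\hat{\mathrm{cv}}_\alpha(\hat S)\}\to1-(1-\alpha)^{\exp(\omega)},\qquad\omega=\frac{\lambda g_1}{\sigma_1^2z_*}.$$

*For $\lambda=\infty$, the limit is $1$ if $g_1>0$ and $0$ if $g_1<0$.*

*(ii) If $1/3<a<1/2$, then $\mathbb P\{T_n>\hat{\mathrm{cv}}_\alpha(\tilde S)\}\to\alpha$.*

**Remark 3.** *By passing to subsequences, the test in part (i) has limiting size $\alpha$ if and only if $\log p=o(n^{1/5})$. For this model, the result justifies MV tuning in the range $\log(pn)=o(n^{1/9})$ considered in [1], and it identifies where the justification ends.*

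**Remark 4.** *A plateau can invalidate the test in dimension two. Take $k=1$, $p=2$, $1/5<a<1/2$, and $Z_{t,j}=\varepsilon_{t,j}+\varepsilon_{t-3,j}$ with i.i.d. standard normal $\varepsilon_{t,j}$. Then $\sigma_j^2=4$, $g_j=6$ and $\mathcal P=\{2\}$. Theorem 1(iii) gives $\mathbb P(\hat S=2)\to1$. The bootstrap covariance matrix therefore converges to $2\mathbf I_2$ instead of $4\mathbf I_2$, and a nominal $5\%$ test has limiting size about $21\%$. The results of [1] for deterministic diverging block sizes do not address this case.*

## 5. Discussion

For $kp\ge2$ and no plateau, the exponent $1/5$ has a simple interpretation. Across a window of consecutive block sizes, the bias changes by order $S^{-2}$. The noise changes by its full order $(S/n)^{1/2}$, because the block boundaries drift out of alignment. These two quantities balance at $n^{1/5}$. Across a dyadic window, the bias changes by order $S^{-1}$, and the balance moves to $n^{1/3}$. This favors a geometric grid when nonoverlapping blocks are used.

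Our results are asymptotic and concern stationary data, equal sample sizes and nonoverlapping blocks. Overlapping blocks have a different covariance structure and are not covered. For rule (1), the regime $p\to\infty$ with $p=O(\log n)$ remains open. So does the extension of Theorem 4 to dependent or non-Gaussian coordinates.

## Appendix A. Preliminaries and Proof of Proposition 1

Throughout the appendices, $\mathbb E\mathbf Z_t=\mathbf0$ and $n$ is sufficiently large. We use three standard facts.

- If two σ-fields have mixing coefficient $\alpha$, then variables $\xi,\zeta$ measurable with respect to them satisfy $|\mathrm{cov}(\xi,\zeta)|\le C\min\{\alpha\|\xi\|_\infty\|\zeta\|_\infty,\ \alpha^{1/3}\|\xi\|_3\|\zeta\|_3\}$ ([14], Chapter 1).
- For a centered, exponentially α-mixing sequence with uniformly bounded moments of every order, a sum of $l$ consecutive terms has $L^q$ norm at most $C_q\sqrt l$. Stationarity is not needed ([14], Theorem 6.3).
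- If such a sequence is stationary, its fourth-order cumulants are absolutely summable over the three lags ([15], Lemma 1).

### Appendix A.1. Reduction to Contrasts

Let $U_{b,j}=\sum_{t\in\mathcal I_b(S)}Z_{t,j}$, so that $Q_j(S)=\sum_bU_{b,j}^2$. Apply the moment inequality first to $Z_{t,j}$ and then to $(U_{b,j}^2-\mathbb EU_{b,j}^2)/S$. For any set $\mathcal B$ of consecutive block indices, this gives

$$\Big\|\sum_{b\in\mathcal B}(U_{b,j}^2-\mathbb EU_{b,j}^2)\Big\|_q\le C_qS|\mathcal B|^{1/2}.\tag{A1}$$

Let $r$ be the remainder of $n$ modulo $S$, and let $U_{*,j}$ be the sum of the last $r$ observations. By (3),

$$\mathbb EQ_j(S)=nv_j(S)+O(1).\tag{A2}$$

Expanding the squares gives

$$n\hat V_j(S)=Q_j(S)-Sn\bar Z_j^2+2(S-r)U_{*,j}\bar Z_j-r(S-r)\bar Z_j^2.\tag{A3}$$

Here $\|n\bar Z_j^2\|_q\le C_q$, and the last two terms have $L^q$ norm at most $C_qS^{3/2}n^{-1/2}$. In particular,

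$$\|\hat V_j(S)-v_j(S)\|_q\le C_q(S/n)^{1/2}.\tag{A4}$$

Let $\boldsymbol\Pi$ be a $2k\times(2k+1)$ matrix with orthonormal rows orthogonal to the constant vector. Then $\mathrm{sd}(\mathbf x)=|\boldsymbol\Pi\mathbf x|_2/\sqrt{2k}$. Define

$$\boldsymbol\xi_{S,j}=\sqrt{\frac3{2nS}}\;\boldsymbol\Pi\,\{Q_j(S+u)\}_{|u|\le k}.$$

Stack these vectors into $\boldsymbol\xi_S\in\mathbb R^{2kp}$, and put $\boldsymbol\mu_S=\mathbb E\boldsymbol\xi_S$ and $\mathbf W_S=\boldsymbol\xi_S-\boldsymbol\mu_S$. Define the norm $N(\mathbf y)=\sum_j|\mathbf y_j|_2$ and the criterion $\Psi(S)=\sqrt S\,N(\boldsymbol\xi_S)$.

Since $\boldsymbol\Pi$ annihilates constants, (A3) gives $p^{-1}\|\sqrt{3kn}\,M(S)-\Psi(S)\|_{10}\le Cn^{-1/4}$. As $m^{1/10}\le n^{1/20}$,

$$\max_{k<S\le m}p^{-1}\big|\sqrt{3kn}\,M(S)-\Psi(S)\big|=O_{\mathrm p}(n^{-1/5}).\tag{A5}$$

Let $\mathbf w=\sqrt{3/2}\,\boldsymbol\Pi(-k,\ldots,k)^{\mathsf T}$, so that $|\mathbf w|_2^2=\beta_k$. By (3) and (A2),

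$$\boldsymbol\mu_{S,j}=n^{1/2}S^{-5/2}\{g_j\mathbf w+O(S^{-1}+S^2/n)\}.\tag{A6}$$

For a fixed law with $\mathbf g\ne\mathbf0$, it follows that

$$|\boldsymbol\mu_S|_2\ge cn^{1/2}S^{-5/2}\qquad(k<S\le m,\ S\notin\mathcal P).\tag{A7}$$

Indeed, (A6) covers all $S$ above a constant. The finitely many remaining values are covered by (A2) and the definition of $\mathcal P$.

### Appendix A.2. Proof of Proposition 1

**Proof.** Let $\mathcal I$ be an $S$-block and $\mathcal J$ a $T$-block, with sums $U$ and $U'$ in coordinates $i$ and $j$. Then

$$\mathrm{cov}(U^2,U'^2)=2\,\mathrm{cov}(U,U')^2+\mathrm{cum}(U,U,U',U').$$

The cumulant terms sum to $O(n)$ over all pairs of blocks. Shifting $\mathcal I$ by $h$ changes $|\mathcal I\cap\mathcal J|$ by at most $|h|$, and does not change it if $|h|<\mathrm{dist}(\mathcal I,\mathcal J)$. Hence,

$$\mathrm{cov}(U,U')=\sum_h\gamma_{ij}(h)\,|(\mathcal I+h)\cap\mathcal J|=\sigma_{ij}|\mathcal I\cap\mathcal J|+O\{e^{-c\,\mathrm{dist}(\mathcal I,\mathcal J)}\}.$$

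We have $\sum_{\mathcal I,\mathcal J}|\mathcal I\cap\mathcal J|=n$, and the exponential terms sum to $O(n)$. Therefore,

$$\mathrm{cov}\{Q_i(S),Q_j(T)\}=2\sigma_{ij}^2\sum_{\mathcal I,\mathcal J}|\mathcal I\cap\mathcal J|^2+O(n).$$

Put $d=\gcd(S,T)$. The overlap pattern has period $ST/d$. Within a period, the $T$-boundaries have residues $0,d,\ldots,S-d$ modulo $S$, each occurring once. Each $S$-block is cut at most once, and a cut at position $r$ reduces its contribution from $S^2$ by $2r(S-r)$. The total reduction per period is

$$\sum_{l=0}^{S/d-1}2ld(S-ld)=\frac{S(S^2-d^2)}{3d}.$$

The contribution per unit length is thus $S-(S^2-d^2)/(3T)$. The last incomplete period causes an error $O(S^2T)$. □

A *contrast at $S$* is a variable $\{3/(2nS)\}^{1/2}\sum_{u=-k}^{k+1}e_uQ_j(S+u)$ with bounded coefficients satisfying $\sum_ue_u=0$. Put

$$R(S,T)=\frac{\gcd(S,T)^2}{(S\vee T)\sqrt{ST}}.$$

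**Lemma A1.** *(i) Under the conditions of Proposition 1, contrasts at $S,T\le m$, in coordinates $i,j$ and with coefficients $e_u,e'_v$, have covariance*

$$\sigma_{ij}^2\sum_{u,v}e_ue'_vR(S+u,T+v)+O\{(S\wedge T)^{-1}+m^2/n\}.$$

*(ii) For any $l$ distinct positive integers, the corresponding matrix $R$ has smallest eigenvalue at least a constant $c_l>0$ depending only on $l$.*

*(iii) For each $S$ and $H\ge1$, at most $H^2$ integers $T$ satisfy $R(S,T)>1/H$.*

**Proof.** (i) The function $(x\wedge y)-(x\wedge y)^2/\{3(x\vee y)\}$ is Lipschitz, so its contrast is $O(1)$. The claim follows from Proposition 1.

(ii) We use the classical factorization of gcd matrices, which goes back to [16]. Let $J_2(d)=d^2\prod_{q\mid d}(1-q^{-2})$, with the product over primes. Then $J_2(d)\ge6d^2/\pi^2$ and $\gcd(S,T)^2=\sum_{d\mid S,\,d\mid T}J_2(d)$. Thus $A(S,T)=\gcd(S,T)^2/(ST)$ is the Gram matrix of the unit vectors $\{J_2(d)^{1/2}1(d\mid S)/S\}_{d\ge1}$.

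Order the integers increasingly. The vector of $S$ has an entry at least $\sqrt6/\pi$ at $d=S$, where all earlier vectors vanish. Hence $\det A\ge(6/\pi^2)^l$. The eigenvalues of $A$ are at most $l$, so $\lambda_{\min}(A)\ge c_l$. Finally, $R$ is the entrywise product of $A$ and the correlation matrix $\exp(-|\log S-\log T|/2)$. Apply the Schur product theorem to $A-c_l\mathbf I$.

(iii) If $S/T=s/t$ in lowest terms, then $R(S,T)\le1/(s\vee t)$. □

Since $R(S+u,S+v)=1(u=v)+O(S^{-2})$ within a window, part (i) gives, under Assumption 2,

$$\mathrm{var}(\mathbf W_S)=\boldsymbol\Omega\otimes\mathbf I_{2k}+O(S^{-1}+m^2/n).\tag{A8}$$

### Appendix A.3. A Local Limit Theorem

Call a random vector $\mathbf W$ of fixed dimension *admissible* if each entry is a linear combination of variables

$$\{Q_j(S)-\mathbb EQ_j(S)\}/\sqrt{nS},\qquad S\le2m,$$

with a bounded number of bounded coefficients. We require either that only one coordinate $j$ is involved or that Assumption 2 holds. Write $\mathbf V=\mathrm{var}(\mathbf W)$, which is bounded by (A1). Let

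$$L=\lceil\sqrt n\log n\rceil,\qquad\delta=(L/n)^{1/2}\asymp n^{-1/4}(\log n)^{1/2}.$$

The next proof adapts Heinrich's factorization for $m$-dependent sums [17].

**Lemma A2.** *Uniformly over admissible $\mathbf W$ and $|\mathbf t|_2\le c/\delta$,*

$$\mathbb Ee^{\mathrm i\mathbf t^{\mathsf T}\mathbf W}=\exp\big[-\mathbf t^{\mathsf T}\mathbf V\mathbf t/2+O\{\delta(1+|\mathbf t|_2)^3\}\big].$$

**Proof.** Let $K=\lceil n/L\rceil$. Write $\mathbf t^{\mathsf T}\mathbf W=\sum_{s=1}^K\zeta_s$, where $\zeta_s$ collects the centered squares of the blocks starting in $((s-1)L,sL]$. Set $\zeta_0=0$. By (A1),

$$\|\zeta_s\|_3\le\epsilon:=C(1+|\mathbf t|_2)\delta .$$

We may take $C\ge1$, and $\epsilon$ is below any prescribed constant if $c$ is small.

The variables up to $\zeta_s$ and those from $\zeta_{s+2}$ onward are separated by a lag of at least $L/2$. Their mixing coefficient is therefore at most $\alpha_*=Ce^{-cL}$. Since $\epsilon\ge n^{-1/4}$ and $K\le2\sqrt n/\log n$, every constant $A$ satisfies, for large $n$,

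$$A^K\alpha_*^{1/3}\le\epsilon^{K+3}.\tag{A9}$$

Put $f_s=e^{\mathrm i\zeta_s}-1$ and $\chi_{s,l}=\mathbb E(f_sf_{s-1}\cdots f_{s-l+1})$. Separate odd and even indices by the Cauchy–Schwarz inequality. Each of the two resulting expectations factorizes up to an error $O(K4^K\alpha_*)$. As $\mathbb E|f_s|^2\le\epsilon^2$, (A9) gives $|\chi_{s,l}|\le2\epsilon^l$. Taylor's formula also gives

$$\chi_{s,1}=-\tfrac12\mathbb E\zeta_s^2+O(\epsilon^3),\qquad\chi_{s,2}=-\mathbb E\zeta_s\zeta_{s-1}+O(\epsilon^3).$$

Let $\Theta_s=\prod_{r\le s}(1+f_r)$, with $\Theta_0=\Theta_{-1}=1$, and let $\varphi_s=\mathbb E\Theta_s$. Repeated expansion yields

$$\Theta_s=\Theta_{s-1}+\sum_{l=1}^sf_s\cdots f_{s-l+1}\,\Theta_{s-l-1}.$$

Taking expectations,

$$\varphi_s=\varphi_{s-1}+\sum_{l=1}^s\chi_{s,l}\,\varphi_{s-l-1}+O(2^K\alpha_*).$$

Suppose inductively that $|\varphi_r/\varphi_{r-1}-1|\le\epsilon$ for $r<s$. Then $|\varphi_{s-1}|\ge2^{-K}$ and $|\varphi_{s-l-1}/\varphi_{s-1}|\le2^l$. For $l\le2$, this ratio is $1+O(\epsilon)$. Dividing by $\varphi_{s-1}$ and using (A9),

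$$\varphi_s/\varphi_{s-1}=1-\tfrac12\mathbb E\zeta_s^2-\mathbb E\zeta_s\zeta_{s-1}+O(\epsilon^3).$$

This closes the induction for small $\epsilon$.

Now sum the logarithms. The covariances of nonadjacent $\zeta_s$ total $O(K^2\alpha_*^{1/3})=O(\epsilon^3)$. Thus $\log\varphi_K=-\mathbf t^{\mathsf T}\mathbf V\mathbf t/2+O(K\epsilon^3)$, and $K\le2\delta^{-2}$. □

**Lemma A3.** *Let $\mathbf W$ be admissible with $\lambda_{\min}(\mathbf V)\ge c$. Let $\mathcal K$ be a fixed bounded convex set, and let $\mathbf D$ be diagonal with entries in $[\delta\log n,1]$.*

*(i) For every $A>0$, uniformly in $\mathbf x$,*

$$\mathbb P(\mathbf W\in\mathbf x+\mathbf D\mathcal K)\le C_A\det\mathbf D\,\{(1+|\mathbf x|_2)^{-A}+\delta\}.$$

*(ii) If $\mathbf D\to\mathbf0$, $\mathbf V\to\mathbf V_0$ and $\mathbf x\to\mathbf x_0$, then*

$$\mathbb P(\mathbf W\in\mathbf x+\mathbf D\mathcal K)/\det\mathbf D\to\mathrm{vol}(\mathcal K)\,\phi_{\mathbf V_0}(\mathbf x_0).$$

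**Proof.** We use the smoothing argument of ([18], Chapter 10). Choose a strictly positive Schwartz function $h$ with compactly supported Fourier transform. To obtain one, square a nonzero real Schwartz function with compactly supported transform and convolve it with a normal density. For fixed $\boldsymbol\theta$, let $h_{\boldsymbol\theta}(\mathbf y)=h(\mathbf y)e^{\mathrm i\boldsymbol\theta^{\mathsf T}\mathbf y}$.

Fourier inversion of $\mathbb Eh_{\boldsymbol\theta}\{\mathbf D^{-1}(\mathbf W-\mathbf x)\}$ involves only frequencies $|\mathbf t|_2=o(1/\delta)$. There, by Lemma A2, the characteristic functions of $\mathbf W$ and $\mathcal N(\mathbf0,\mathbf V)$ differ by at most $C\delta(1+|\mathbf t|_2)^3e^{-c|\mathbf t|_2^2}$. Hence,

$$\frac{\mathbb Eh_{\boldsymbol\theta}\{\mathbf D^{-1}(\mathbf W-\mathbf x)\}}{\det\mathbf D}=\int h_{\boldsymbol\theta}(\mathbf y)\,\phi_{\mathbf V}(\mathbf x+\mathbf D\mathbf y)\,\mathrm d\mathbf y+O(\delta).$$

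For (i), take $\boldsymbol\theta=\mathbf0$. Use $1_{\mathcal K}\le Ch$ and $1+|\mathbf x|_2\le(1+|\mathbf y|_2)(1+|\mathbf x+\mathbf D\mathbf y|_2)$.

For (ii), the display and Lévy's continuity theorem show that the finite measures

$$h(\mathbf y)\,\mathbb P\{\mathbf D^{-1}(\mathbf W-\mathbf x)\in\mathrm d\mathbf y\}/\det\mathbf D$$

converge weakly to $\phi_{\mathbf V_0}(\mathbf x_0)h(\mathbf y)\,\mathrm d\mathbf y$. Integrate the bounded, almost everywhere continuous function $1_{\mathcal K}/h$. □

## Appendix B. Proof of Theorem 1

**Proof.** First let $1/5<a<1/2$. Put $\nu=kp$, $s_n=n^{1/5}$ and

$$u_n=\begin{cases}(\log n)^{-1/2},&\nu=1,\\ n^{(\nu-1)/(10\nu)},&\nu\ge2,\end{cases}\qquad r_S=\frac{u_n}{\sqrt S}.$$

Then $r_S^{2\nu}$ equals $1/(S\log n)$ if $\nu=1$, and $s_n^{\nu-1}S^{-\nu}$ otherwise. For fixed $x>0$, define

$$E_S(x)=\{\Psi(S)\le xu_n\}=\{N(\mathbf W_S+\boldsymbol\mu_S)\le xr_S\}.$$

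In Steps 1–3, only candidates outside $\mathcal P$ are considered.

*Step 1: Localization.* Let $\eta_0=1/(6\nu)$. For $S\le s_nn^{-\eta_0}$, (A7) gives $|\boldsymbol\mu_S|_2\ge cn^{5\eta_0/2}$ and $\sqrt S|\boldsymbol\mu_S|_2\gg u_n$. So $E_S(x)$ forces $N(\mathbf W_S)\ge cn^{5\eta_0/2}$. All moments of $\mathbf W_S$ are bounded, so these events have total probability $o(1)$.

For larger $S$, we have $r_S\to0$ uniformly. Also $r_S\gg\delta\log n$, because $a<1/2$. By (A7), (A8) and Lemma A3(i),

$$\mathbb P\{E_S(x)\}\le C_xr_S^{2\nu}\big[\{1\wedge(S/s_n)\}^{5\nu}+\delta\big].$$

The terms containing $\delta$ sum to $O\{\delta n^{\eta_0(\nu-1)}\}=o(1)$. For small $\eta>0$, set

$$\mathcal R_\eta=[s_nn^\eta,m]\ \text{ if }\nu=1,\qquad\mathcal R_\eta=[\eta s_n,s_n/\eta]\ \text{ if }\nu\ge2 .$$

Summing the remaining terms gives

$$\limsup_{n\to\infty}\sum_{S\notin\mathcal R_\eta}\mathbb P\{E_S(x)\}\le C_x\eta.\tag{A10}$$

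*Step 2: Poisson approximation.* Fix $\eta,x,y>0$ and deterministic thresholds $x_S\in\{x,y\}$. On $\mathcal R_\eta$, we have $\sum_Sr_S^{2\nu}=O(1)$ and $\bar r:=\max_Sr_S\to0$. By (A6), $\boldsymbol\mu_S$ is bounded there, and

$$\tfrac12\boldsymbol\mu_S^{\mathsf T}(\boldsymbol\Omega\otimes\mathbf I_{2k})^{-1}\boldsymbol\mu_S=\kappa n/S^5+o(1).$$

Let $c_*=\mathrm{vol}\{N\le1\}\,\phi_{\boldsymbol\Omega\otimes\mathbf I_{2k}}(\mathbf0)$ and $\pi_S=c_*(x_Sr_S)^{2\nu}e^{-\kappa n/S^5}$. We claim that, for every fixed $l$,

$$\sum_{\substack{S_1,\ldots,S_l\in\mathcal R_\eta\\ \text{distinct}}}\mathbb P\Big\{\bigcap_{i=1}^lE_{S_i}(x_{S_i})\Big\}=\Big(\sum_{S\in\mathcal R_\eta}\pi_S\Big)^l+o(1).\tag{A11}$$

Set $H=\bar r^{-1/2}$. Call a tuple *generic* if $R(S_i+u,S_{i'}+v)\le1/H$ whenever $i\ne i'$ and $|u|,|v|\le k$. By Lemma A1(iii), the nongeneric tuples, including those with repeated entries, satisfy

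$$\sum_{\text{nongeneric}}\ \prod_ir_{S_i}^{2\nu}=O(H^2\bar r^{2\nu})=o(1).\tag{A12}$$

We split the tuples in (A11) into three classes.

(a) *Generic tuples.* By Lemma A1(i), the covariance of $(\mathbf W_{S_1},\ldots,\mathbf W_{S_l})$ tends to $\mathbf I_l\otimes\boldsymbol\Omega\otimes\mathbf I_{2k}$. Lemma A3(ii) shows that the probability is $\{1+o(1)\}\prod_i\pi_{S_i}$. This is uniform, since every sequence of tuples has a subsequence along which the means converge. By (A12), these tuples contribute the right-hand side of (A11).

(b) *Nongeneric tuples with disjoint windows.* By Lemma A1(i,ii), the joint covariance has smallest eigenvalue bounded away from zero. Lemma A3(i) bounds the probability by $C\prod_ir_{S_i}^{2\nu}$. The total is $o(1)$ by (A12).

(c) *Tuples with intersecting windows.* Group the entries into connected clusters according to whether their windows intersect. Represent each cluster by its smallest member $S$. For a singleton, take the $2k$ successive differences of each $Q_j$ on $\{S-k,\ldots,S+k\}$. For a larger cluster, take the $2k+1$ successive differences on $\{S-k,\ldots,S+k+1\}$. The last of these lies in the window of the second member.

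On the intersection of the events, each chosen difference, normalized as a contrast at $S$, is $O(r_S)$. Different clusters use disjoint sets of integers. The coefficient matrix is therefore block diagonal, has full row rank, and belongs to a finite collection. Lemma A1(i,ii) again gives a uniformly nondegenerate covariance.

At least one cluster supplies $2\nu+p$ contrasts. Lemma A3(i) thus bounds the probability by $C\bar r\prod r_S^{2\nu}$, with the product over the representatives. A set of representatives arises from only a bounded number of tuples, so the total is $O(\bar r)$.

This proves (A11). The left-hand side is the $l$-th factorial moment of the number of events that occur. Since $\sum_S\pi_S$ is bounded, the method of moments gives

$$\mathbb P\{\text{no }E_S(x_S)\text{ with }S\in\mathcal R_\eta\text{ occurs}\}=\exp\Big(-\sum_{S\in\mathcal R_\eta}\pi_S\Big)+o(1).\tag{A13}$$

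*Step 3: Location of the minimum.* If $\nu=1$, put $z(S)=\log S/\log n$ and $\Lambda(\mathrm dz)=1(1/5<z<a)\,\mathrm dz$. If $\nu\ge2$, put $z(S)=S/s_n$ and $\Lambda(\mathrm dz)=z^{-\nu}e^{-\kappa/z^5}\mathrm dz$ on $(0,\infty)$. Both measures are finite.

Fix $z$ in the interior of the support. Evaluate the Riemann sums in (A13) and let $\eta\downarrow0$, using (A10). This gives

$$\mathbb P\Big\{\min_{z(S)\le z}\frac{\Psi(S)}{u_n}>x,\ \min_{z(S)>z}\frac{\Psi(S)}{u_n}>y\Big\}\to\exp\big[-c_*\{x^{2\nu}\Lambda(0,z]+y^{2\nu}\Lambda(z,\infty)\}\big].\tag{A14}$$

By (A5), the same holds with $\sqrt{3kn}\,M$ in place of $\Psi$. The $2\nu$-th powers of the two normalized minima thus converge to independent exponential variables. When $\mathcal P=\emptyset$, comparing them yields

$$\mathbb P\{z(\hat S)\le z\}\to\Lambda(0,z]/\Lambda(0,\infty).$$

This proves (i). The substitution $t=\kappa/z^5$ proves the first claim of (ii). By (A4) with large $q$, we have $\max_{S\le m}|\hat V_j(S)-v_j(S)|=o_{\mathrm p}(n^{-1/5})$. The second claim of (ii) now follows from (3).

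*Step 4: Parts (iii) and (iv).* At a plateau $S_0$, (A1) and (A2) give $\Psi(S_0)=O_{\mathrm p}(1)$. By (A14), the minimum outside $\mathcal P$, divided by $u_n$, converges in law to a positive variable. Since $u_n\to\infty$ when $\nu\ge2$, (A5) proves (iii).

Now let $a<1/5$ and $\mathcal P=\emptyset$. By (A7), $\min_S|\boldsymbol\mu_S|_2$ grows polynomially in $n$. The moment bounds and (A5) give, uniformly in $S$,

$$\sqrt{3kn}\,M(S)=\{1+o_{\mathrm p}(1)\}\sqrt S\,N(\boldsymbol\mu_S).$$

By (A6) and (A7), $\sqrt S\,N(\boldsymbol\mu_S)=\sqrt nS^{-2}b_n(S)$. Here $b_n(S)\ge c$, and $b_n(S)$ tends to a positive constant as $S,n\to\infty$. For every $\eta>0$, the candidate $m$ therefore beats all $S\le(1-\eta)m$ with probability tending to one. This proves (iv). □

## Appendix C. Proof of Theorem 2

**Proof.** Let $s_n=n^{1/5}$ and $f_n(S)=\mathbb E|\boldsymbol\xi_{S,1}|_2$. The results of Appendix A apply to the first coordinate alone. By (A8) and Lemma A2, $\mathbf W_{S,1}\xrightarrow{d}\mathcal N(\mathbf0,\sigma_1^4\mathbf I_{2k})$ whenever $S\to\infty$ with $S\le m$. Its moments are bounded.

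Jensen's inequality gives $f_n(S)\ge|\boldsymbol\mu_{S,1}|_2$, and hence $2f_n(S)\ge\mathbb E|\mathbf W_{S,1}|_2$. Use (A7) for $S\le s_n$ and the normal limit for $S>s_n$. Uniformly in $S$, we obtain

$$f_n(S)\asymp1+|\boldsymbol\mu_{S,1}|_2,\qquad\mathbb E|\boldsymbol\xi_{S,1}|_2^2\le Cf_n(S)^2.\tag{A15}$$

*The mean criterion.* Put $h_n(S)=(S/s_n)^{1/2}f_n(S)$. If $S/s_n\to z\in(0,\infty)$, then (A6) gives

$$h_n(S)\to h(z):=\sigma_1^2\sqrt z\,F_k\big(\sqrt{\beta_k}\,|g_1|\sigma_1^{-2}z^{-5/2}\big).$$

In terms of the argument $\theta$ of $F_k$, the function $h$ is a constant multiple of $\theta^{-1/5}F_k(\theta)$. The derivative of the latter has the sign of $5\theta F_k'-F_k$.

The function $F_k$ is smooth, even and strictly convex, with $F_k(\theta)\sim\theta$ at infinity. So $5\theta F_k'-F_k$ is negative at zero, has derivative $4F_k'+5\theta F_k''>0$ on $(0,\infty)$, and tends to infinity. Hence $\theta_k$ is unique, and $z_*$ is the unique minimizer of $h$.

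By (A7) and (A15), $h_n(S)\ge c\{(S/s_n)^{1/2}+(S/s_n)^{-2}\}$. Consequently, for every $\eta>0$,

$$\liminf_{n\to\infty}\ \min_{|S/s_n-z_*|\ge\eta}h_n(S)>h(z_*).\tag{A16}$$

*Concentration.* Let $A_S=p^{-1}N(\boldsymbol\xi_S)$, whose mean is $f_n(S)$, and let $S_*=\lfloor z_*s_n\rfloor$. In view of (A5) and (A16), it suffices to show

$$\min_S\frac{A_S}{f_n(S)}\ge1-o_{\mathrm p}(1),\qquad\frac{A_{S_*}}{f_n(S_*)}\xrightarrow{\mathrm p}1.\tag{A17}$$

In Case 1, $A_S$ is an average of i.i.d. nonnegative variables. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$, Chernoff's bound and (A15) give

$$\mathbb P\{A_S\le(1-\epsilon)f_n(S)\}\le e^{-c\epsilon^2p}.$$

A union bound proves the first part of (A17). Chebyshev's inequality proves the second.

In Case 2, we use Pisier's inequality ([19], Theorem 2.2). For a standard Gaussian vector $\mathbf G$, a locally Lipschitz $f$ and $q\ge2$, it gives

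$$\|f(\mathbf G)-\mathbb Ef(\mathbf G)\|_q\le C\sqrt q\,\big\||\nabla f(\mathbf G)|_2\big\|_q.$$

Take $q=\log n$. With gradients taken with respect to the data, $|\nabla Q_j(S)|_2^2\le4SQ_j(S)$. Thus, almost everywhere,

$$|\nabla A_S|_2^2\le\frac C{np^2}\sum_{j=1}^p\sum_{|u|\le k}Q_j(S+u).$$

The variable $Q_j(S)^{1/2}$ is the norm of a Gaussian vector whose covariance has spectral norm at most $CS$. Hence $\|Q_j(S)^{1/2}\|_q\le C(\sqrt n+\sqrt{qS})\le C\sqrt n$. Writing the data as a linear image of a standard Gaussian vector, we obtain

$$\|A_S-f_n(S)\|_q\le C(\lambda_n\log n/p)^{1/2}=o(1).$$

Since $m^{1/q}\le e$ and $f_n(S)\ge c$, (A17) follows. □

## Appendix D. Proof of Theorem 3

**Proof.** Let $K$ be a large constant and $B_S=\{\tilde M(S)\le pKn^{-1/3}\}$. Choose $S_\circ\in\mathcal D$ within a factor of two of $n^{1/3}$. By (3) and (A4), $\mathbb E\tilde M(S_\circ)\le Cpn^{-1/3}$. Hence $\mathbb P(B_{S_\circ})\ge1-C/K$.

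Let $\Delta_j=\hat V_j(2S)-\hat V_j(S)$. The standard deviation of three numbers is at least half the distance between any two of them. Thus $B_S$ implies

$$p^{-1}\sum_j|\Delta_j|\le2Kn^{-1/3}.$$

Suppose first that $\log n\le S\le K^{-2}n^{1/3}$. By (3), $p^{-1}\sum_j|v_j(2S)-v_j(S)|\ge c/S$, whereas $Kn^{-1/3}\le1/(KS)$. Markov's inequality and (A4) give $\mathbb P(B_S)\le CS^{3/2}n^{-1/2}$. The sum over these dyadic $S$ is at most $CK^{-3}$.

Suppose next that $S\ge K^4n^{1/3}$. On $B_S$, at least half of the coordinates satisfy $|\Delta_j|\le4Kn^{-1/3}$. Whatever their dependence,

$$\mathbb P(B_S)\le2\max_j\mathbb P(|\Delta_j|\le4Kn^{-1/3}).$$

By (A3), $n\Delta_j$ differs from $Q_j(2S)-Q_j(S)$ by a term with $L^2$ norm $O(S)$. That term exceeds $n^{2/3}$ in absolute value with probability $O(n^{-1/3})$. Proposition 1 gives

$$\mathrm{var}\{Q_j(2S)-Q_j(S)\}=2nS\sigma_j^4\{1+o(1)\}.$$

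Apply Lemma A3(i) with radius $5Kn^{1/6}S^{-1/2}$, which lies in $[\delta\log n,1]$. We obtain

$$\mathbb P(B_S)\le CKn^{1/6}S^{-1/2}+Cn^{-1/3}.$$

The sum over these dyadic $S$ is at most $C/K+o(1)$.

Therefore $K^{-2}\le\tilde S/n^{1/3}\le K^4$ with probability at least $1-C/K-o(1)$. For fixed $K$, this range contains a bounded number of candidates. The last assertion follows from (3) and (A4). □

## Appendix E. Proof of Theorem 4

**Proof.** Write $\sigma=\sigma_1$. For $y>0$, define $x_p(y)$ by $2p\bar\Phi\{x_p(y)/\sigma\}=y$. Then $x_p(y)^2\sim2\sigma^2\log p$.

Suppose that $s^2=\sigma^2(1-e_n)$, where $e_n\to0$ and $e_n\log p\to\omega\in[-\infty,\infty]$. Mills' ratio gives

$$\big[1-2\bar\Phi\{x_p(y)/s\}\big]^p\to\exp(-ye^{-\omega}).\tag{A18}$$

Since $v_1(n)=\sigma^2+O(1/n)$, it follows that

$$\mathbb P\{T_n\le x_p(y)\}\to e^{-y}.\tag{A19}$$

For deterministic $S\le m$ with $S\to\infty$, let $P_S(y)$ be the conditional probability of $\{\hat T_n(S)\le x_p(y)\}$ given the data. We compute its mean and variance by conditioning on the multipliers instead.

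Let $\mathbf C_S$ be the covariance matrix of $\{n^{-1/2}\sum_{t\in\mathcal I_b(S)}(Z_{t,1}-\bar Z_1)\}_b$. Its spectral norm is at most $CS/n$, because the autocovariances are summable and centering is a contraction. By (A2) and (A3),

$$\mathrm{tr}\,\mathbf C_S=v_1(S)+O(S/n),\qquad\mathrm{tr}\,\mathbf C_S^2\le CS/n.\tag{A20}$$

Given $\boldsymbol\varrho$, the $p$ bootstrap coordinates are i.i.d. centered normal variables with variance

$$\boldsymbol\varrho^{\mathsf T}\mathbf C_S\boldsymbol\varrho=\sigma^2-\frac{g_1+o(1)}S+O_{\mathrm p}\{(S/n)^{1/2}\}.$$

Suppose that $(S/n)^{1/2}\log p\to0$ and $g_1\log p/(\sigma^2S)\to\omega$. Then (A18) and bounded convergence give

$$\mathbb EP_S(y)\to\exp(-ye^{-\omega}).\tag{A21}$$

For the variance, take an independent copy $\tilde{\boldsymbol\varrho}$ of the multipliers. Given both vectors, the $p$ pairs of bootstrap coordinates are i.i.d. bivariate normal with covariance $\boldsymbol\varrho^{\mathsf T}\mathbf C_S\tilde{\boldsymbol\varrho}$. Let $r$ be their correlation. By (A20), this covariance has $L^2$ norm $O\{(S/n)^{1/2}\}$, and both variances exceed $\sigma^2/2$ except with probability $O(S/n)$. Thus $\mathbb E|r|\le C(S/n)^{1/2}$.

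Still given the multipliers, let $b$ and $\tilde b$ be the probabilities that the two members of a pair exceed $x_p(y)$ in absolute value. Let $q_1$ be the probability that neither does, and put $q_2=(1-b)(1-\tilde b)$ and $b_*=b\vee\tilde b$. Then $\mathrm{var}\{P_S(y)\}=\mathbb E(q_1^p-q_2^p)$.

Gebelein's inequality [20] states that square-integrable functions of the two members of a normal pair have correlation at most $|r|$ in absolute value. It gives $|q_1-q_2|\le|r|b_*$. Since $q_1,q_2\le1-b_*$,

$$|q_1^p-q_2^p|\le p(1-b_*)^{p-1}b_*|r|\le|r|.$$

Consequently,

$$\mathrm{var}\{P_S(y)\}\le C(S/n)^{1/2}.\tag{A22}$$

For (i), Theorem 2 provides $\eta_n\to0$ such that $\hat S$ lies in $\mathcal S_n=\{S:|S/n^{1/5}-z_*|\le\eta_n\}$ with probability tending to one. The limit (A21) holds uniformly on $\mathcal S_n$, with the stated $\omega$. The bounds (A22) sum to $O(n^{1/5}n^{-2/5})=o(1)$ over $\mathcal S_n$.

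For (ii), choose $K_n\to\infty$ with $K_n\log p=o(n^{1/3})$. By Theorem 3, $\tilde S$ lies in $\mathcal S_n=\{S\in\mathcal D:K_n^{-1}\le S/n^{1/3}\le K_n\}$ with probability tending to one. Here (A21) holds uniformly with $\omega=0$, and the bounds (A22) sum to $O\{(m/n)^{1/2}\}=o(1)$.

In both cases, Chebyshev's inequality and a union bound show that $P_S(y)$, evaluated at the selected block size, converges in probability to $\exp(-ye^{-\omega})$.

Let $y_*=-e^\omega\log(1-\alpha)\in[0,\infty]$. With probability tending to one, the critical value is at most $x_p(y)$ for each fixed $y<y_*$, and at least $x_p(y)$ for each fixed $y>y_*$. By (A19), the rejection probability converges to $1-e^{-y_*}=1-(1-\alpha)^{\exp(\omega)}$. □
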